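\documentclass[12pt]{article}
\usepackage[comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\nHD}{nHD}
\DeclareMathOperator{\LP}{LP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Lower bounds for the halfspace depth:\\ recursive schemes, linear programs, and binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the worst case, the known exact algorithms for the halfspace depth w.r.t.\ $n$
points in $\R^d$ take about $n^{d-1}$ steps. Those of Dyckerhoff and Mozharovskyi
are recursive schemes: for given positions of the points, they form sums and
minima of counts. It is shown that no such scheme has a smaller exponent. More
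generally, for fixed $d\ge3$ there are data in general position for which every
linear program that returns the depth for all weightings of the points, even
with error $1/(2n)$, has at least $n^{d-1}/(\log n)^{O(1)}$ inequalities. This
bound is unconditional and tight up to the logarithmic factor. For the point set
$\{-1,1\}^d$, the smallest exact linear program has $2^{\Theta(d^2)}$
inequalities. For binary data, conditional bounds are also obtained for arbitrary
deterministic algorithms. The depth cannot be computed in time
$2^{O(d)}n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, nor in time
$2^{O(d^{2-\delta})}n^{O(1)}$, $\delta>0$, unless the Satisfiability Hypothesis
fails. Corresponding bounds hold for the distance from a truth table to the
nearest linear threshold function.
\end{abstract}

\section{Introduction}

Since \citet{Tukey75} proposed to rank multivariate observations by their
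centrality, the \emph{halfspace depth} has been the reference notion of data
depth \citep[see][]{DonohoG92}. For a data cloud $X=(x_1,\dots,x_n)$ in $\R^d$,
the depth of a point $z$ is the least proportion of the data that a closed
halfspace containing $z$ can hold. Computing it is the same task as finding a
linear classifier with the fewest training errors.

The use of the halfspace depth is limited by the cost of this task. A hyperplane
through $z$ can split the data in about $n^{d-1}$ ways, and no exact algorithm is
known whose worst-case exponent is smaller than $d-1$. This raises two questions.
Can a better organization of the calculation lower the exponent? And does the
effort drop substantially when the data are discrete and full of ties? Before
turning to them, we review the available algorithms (in
Section~\ref{ssec:algorithms}) and lower bounds (in Section~\ref{ssec:bounds}).

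\subsection{Previous approaches to the exact computation}\label{ssec:algorithms}

\citet{RousseeuwR96} compute the bivariate depth in time $O(n\log n)$, and
\citet{RousseeuwS98} reduce higher dimensions to this case by projection.
\citet{DyckerhoffM16} give a general form of the reduction. For $z=0$ and any
$1\le k<d$, the integer depth is the minimum, over all subspaces spanned by $k$
linearly independent data points, of a sum of two depths. One belongs to the
points in the subspace, the other to the projections of the remaining points onto
its orthogonal complement. This yields a class of algorithms, the best of which
have complexity $O(n^{d-1}\log n)$; one of them was found independently by
\citet{Liu14}. \citet{DyckerhoffM16} suggest combining the variants in a hybrid
algorithm, and subsampling the subspaces to obtain approximations. Algorithms of
a different kind, which prune the search, are given by \citet{BremnerCILM08} and
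\citet{BremnerC09}.

The recursion of \citet{DyckerhoffM16} remains valid for data with ties. In their
experiments on the grid $\{-2,\dots,2\}^d$, ties even speed up one of the
variants. For some discrete data the possible gain is large. If every observation
is a paired comparison, i.e., a difference of two unit vectors, then the integer
depth is the size of a minimum feedback arc set. A recursion over subsets finds
it with $2^d$ subproblems, although there are up to $d!$ splits
\citep[see][]{BodlaenderFKKT12}. One might hope that the depth of any data on a
fixed grid can be computed in time polynomial in the size $2^{O(d)}$ of the
contingency table. Merging the ties and applying the recursion gives only
$2^{O(d^2)}$.

\subsection{Previous lower bounds}\label{ssec:bounds}

When $d$ is part of the input, the problem is NP-hard \citep{JohnsonP78}, even
for binary data \citep{HoffgenSV95}. It is also W[1]-hard with parameter $d$
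\citep{GiannopoulosKR09}. These results do not exclude time $2^{O(d)}n^{O(1)}$
for data on a fixed grid.

In the plane, \citet{AloupisCGST02} prove a bound of order $n\log n$ for
algebraic decision trees. For $d=3$, the traditional evidence for quadratic
complexity was the reduction from 3SUM by \citet{GajentaanO95}. Its premise was
refuted by \citet{AlmanV26}, and \citet{Fischer26} replaces it by a hypothesis on
detecting arithmetic progressions. In higher dimensions, \citet{MunteanuOP26}
obtain the matching exponent for the closely related halfspace discrepancy by a
reduction from affine degeneracy testing. The hardness of the latter problem is
conjectured in general, and proved for algorithms that see the points only
through sidedness queries \citep{Erickson99}. That model charges for learning the
geometry of the data, not for the minimization.

The exponential time hypothesis and its strong form, which were the usual sources
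of such bounds, have recently been refuted \citep[see][]{MIT26}. Neither is used
in this paper.

\subsection{Proposal}

We treat the positions of the data points as known and their multiplicities as
the input, as in the bootstrap or in a contingency table. All geometric
computations are then free. What remains of the algorithms of
\citet{DyckerhoffM16}, and of any hybrid of them, is a fixed sequence of sums and
minima of counts. Such a sequence can be written as a linear program, and we
bound the size of all linear programs for the depth.

Section~\ref{sec:theory} sets up this model. In Section~\ref{sec:general} we show
that in this model the exponent $d-1$ is optimal for every fixed $d\ge3$
(Theorem~\ref{thm:general}). Section~\ref{sec:ties} deals with binary data. Their
depth encodes quadratic optimization over a number of bits of order $d^2$. This
gives an unconditional bound for linear programs (Theorem~\ref{thm:cubeLP}) and
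conditional bounds for arbitrary algorithms (Theorem~\ref{thm:cube}). The latter
carry over to the classical problem of approximating a Boolean function by a
threshold gate (Theorem~\ref{thm:table}). Limitations and open questions are
discussed in Section~\ref{sec:conclusions}.

The tools of Section~\ref{sec:theory} are standard. Encoding constraints by
narrow slabs goes back to \citet{GajentaanO95}; see also \citet{Fischer26}.
Squares of linear forms were used to bound the size of linear programs by
\citet{FioriniMPTW15}. The result closest to our Proposition~\ref{prop:rank} is
due to \citet{KwanSZ22}, who construct matrices of order $\nu$, rank $\nu^{o(1)}$
and nonnegative rank $\nu^{1-o(1)}$. We use a different matrix, which loses only
logarithmic factors and can be realized by halfspaces in a fixed dimension.

The following notation is used. The cardinality of a set $I$ is $\#I$, a prime
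denotes transposition, $\one$ is the vector of ones, and $e_1,e_2,\dots$ are the
unit vectors. Logarithms are to base two.

\section{Theory}\label{sec:theory}

By location invariance we take $z=0$. For $p\ne0$ let $\chi_p\in\{0,1\}^n$ be the
indicator vector of $\{i\mid p'x_i\ge0\}$. For weights $w\in\R^n$, $w\ge0$, put
\[
\nHD(w)=\min_{p\ne0}w'\chi_p\,.
\]
If $x_i$ is observed $w_i$ times, the halfspace depth of the origin is
$\nHD(w)/\|w\|_1$. All data points will be different from $0$. Since a small
change of $p$ adds no point to the closed halfspace, the minimum is then attained
by a direction with no data point on the boundary.

A \emph{recursive scheme} for $X$ is a fixed sequence of steps that starts from
the values $0,w_1,\dots,w_n$. Each step forms the sum or the minimum of two
earlier values, or the difference of two earlier values that were obtained
without taking a minimum. The last value is the result.

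A \emph{linear program of size $S$} for $X$ is a polyhedron
$Q\subset\R^n\times\R^k$, given by $S$ inequalities and any number of equations,
such that
\[
\LP(w)=\min\{w'y\mid (y,v)\in Q\}
\]
exists for all $w\ge0$. This minimum is the result. The number $k$ of auxiliary
variables is arbitrary.

A scheme or linear program has \emph{error at most $\epsilon$} if, for all
$w\ge0$, its result differs from $\nHD(w)$ by at most $\epsilon\|w\|_1$. It is
\emph{exact} if this holds with $\epsilon=0$. By homogeneity and continuity it
suffices to require this for integer weights. Schemes and linear programs may
depend on $X$ in any way.

In the algorithms of \citet{DyckerhoffM16}, the projections, sign tests and
angular orderings depend only on the positions. Replacing counts by sums of
weights therefore turns each of them into an exact recursive scheme. This remains
so if $k$ varies between the recursive calls or if results of subproblems are
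reused.

The first proposition is the usual passage from dynamic to linear programming
\citep[cf.][]{MartinRC90}.

\begin{proposition}\label{prop:scheme}
For every recursive scheme with $S$ steps there is a linear program of size at
most $2S$ with the same result.
\end{proposition}
\textbf{Proof:} Introduce a variable $t_g$ for every value of the scheme. Fix the
starting variables at $0,w_1,\dots,w_n$. Impose $t_g=t_a\pm t_b$ for a sum or
difference, and $t_g\le t_a$, $t_g\le t_b$ for a minimum. The true values are
feasible. By induction, every feasible $t_g$ is at most its true value, with
equality if no minimum is involved. Hence the maximum of the last variable is the
result of the scheme. The right hand sides of the constraints are the $w_i$ and
zeros. Thus, the dual program minimizes $w'y$ over a polyhedron that does not
depend on $w$. Its only inequalities are the sign conditions on at most $2S$
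multipliers.\qed

\medskip
Next we need the factorization theorem of \citet{Yannakakis91} in an approximate
form \citep[cf.][]{BraunFPS15}.

\begin{proposition}\label{prop:factor}
Suppose that $X$ has a linear program of size $S$ with error at most $\epsilon$.
Then there are nonnegative functions $\alpha_k,\beta_k$ and a function $\gamma$
with $0\le\gamma(w)\le2\epsilon\|w\|_1$ such that, for all $w\ge0$ and $p\ne0$,
\[
w'\chi_p-\nHD(w)+\gamma(w)=\sum_{k=1}^{S+n}\alpha_k(w)\beta_k(p)\,.
\]
\end{proposition}
\textbf{Proof:} For every $p$ there is a point $(y_p,v_p)\in Q$ with
$y_p\le\chi_p+\epsilon\one$. Otherwise $\chi_p+\epsilon\one$ could be strictly
separated from the polyhedron $\{y\mid(y,v)\in Q\text{ for some }v\}+[0,\infty)^n$.
This would give $w\ge0$ with
$\LP(w)>w'\chi_p+\epsilon\|w\|_1\ge\nHD(w)+\epsilon\|w\|_1$, a contradiction.

Let $s_1,\dots,s_S$ be the slacks of the inequalities of $Q$. By duality there
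are $\alpha_k(w)\ge0$ with $w'y-\LP(w)=\sum_k\alpha_k(w)s_k(y,v)$ on $Q$.
Therefore,
\[
w'\chi_p+\epsilon\|w\|_1-\LP(w)
=\sum_{k=1}^S\alpha_k(w)s_k(y_p,v_p)+\sum_{i=1}^nw_i\,(\chi_p+\epsilon\one-y_p)_i\,.
\]
The assertion follows with $\gamma(w)=\nHD(w)+\epsilon\|w\|_1-\LP(w)$.\qed

\section{Data in general position}\label{sec:general}

In this section $d\ge3$ is fixed and $r=d-1$. For positive integers $N$ and $K$
let
\[
U=\{0,\dots,N-1\}^r\,,\qquad \cC=\{0,\dots,K\}^r\setminus\{0\}\,,
\]
and for $u\in U$ let $p_u=(u,1)\in\R^d$. We first show that a single data cloud,
of size linear in $N$, can represent every function of the form
\begin{equation}\label{eq:ridge}
F(u)=\sum_{c\in\cC}\phi_c(c'u)\,,\qquad \phi_c:\Z\to[-\Phi,\Phi]\,,
\end{equation}
on the $N^r$ points of $U$.

\begin{proposition}\label{prop:ridge}
For every $n\ge2r+2rKN\,\#\cC$ there are $n$ points in $\R^d$, in general
position together with the origin, with the following property. For every $F$ of
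the form \eqref{eq:ridge} there are weights $w\ge0$ and a number $A$ such that
\[
w'\chi_{p_u}=A+F(u)\quad(u\in U)\,,\qquad \nHD(w)=A+\min_UF\,,
\]
and $\|w\|_1\le16r^2KN(\#\cC)^2\Phi$.
\end{proposition}
\textbf{Proof:} We start with a degenerate cloud. Let $\eta=1/(rK+2)$. For every
$c\in\cC$ and every $j\in\{c'u\mid u\in U\}$ take the two points
\[
(c,\,-j-\eta)\qquad\text{and}\qquad(-c,\,j-\eta)\,.
\]
Give each of them the weight $w_{c,j}=B-\phi_c(j)$, where $B=(2\#\cC+1)\Phi$, and
put $W=\sum_{c,j}w_{c,j}$. Add the $2r$ frame points $(\pm e_i,-N)$, each with
weight $W$. For each $c$ there are at most $rKN$ values of $j$. Hence there are
at most $n$ points, and $\|w\|_1=(2+2r)W$ satisfies the stated bound. Let
$A=W-B\,\#\cC$.

We claim that every \emph{open} halfspace $\{x\mid p'x>0\}$, $p\ne0$, has weight
at least $A+\min F$. If it contains a frame point, its weight is at least
$W\ge A+\max F$. Otherwise $|p_i|\le Np_d$ for $i=1,\dots,r$. Then $p_d>0$, and we
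may assume $p=(v,1)$. Call $(c,j)$ \emph{selected} if $|c'v-j|\le\eta$. The
halfspace contains neither of the two points of a selected pair, and exactly one
of the two points of any other pair. Its weight is therefore
\[
W-\sum_{(c,j)\text{ selected}}w_{c,j}\,.
\]
For each $c$ at most one $j$ is selected. If for some $c$ none is, the weight is
at least $W-(\#\cC-1)(B+\Phi)\ge A+\Phi\,\#\cC\ge A+\max F$. If one is selected
for each $c$, the unit vectors in $\cC$ provide $u\in U$ with
$\|v-u\|_\infty\le\eta$. Every selected pair then satisfies
$|j-c'u|\le\eta(1+rK)<1$, i.e., $j=c'u$. So the weight equals $A+F(u)$, and the
claim is proved. The last case occurs for $p=p_u$, and no data point is
orthogonal to $p_u$.

Now move the points slightly into general position. A sufficiently small
perturbation does not change the vectors $\chi_{p_u}$. Moreover, the index set of
every closed halfspace of the perturbed cloud contains the index set of some open
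halfspace of the original cloud. If this failed for arbitrarily small
perturbations, we could choose offending unit directions converging to some $q$.
But every point with $q'x_i>0$ eventually lies in the corresponding halfspaces,
which is a contradiction. Thus, $\nHD(w)=A+\min F$ for the perturbed cloud, and
the perturbation does not depend on $F$. Finally, fill the cloud up to size $n$
with generic points of weight zero.\qed

\medskip
We now construct nonnegative functions of the form \eqref{eq:ridge} whose zeros
are scattered over $U$. For a large integer $L$ let
\[
N=2^L\,,\qquad m=2L^{10}\,,\qquad t=L^7\,,\qquad K=q_m^2\,,
\]
where $q_1,\dots,q_m$ are the first $m$ primes. Let
$\psi=(\psi_1,\dots,\psi_m)$ be a list of tables
$\psi_k:(\Z/q_k\Z)^r\to\{-1,1\}$, and define
\[
h_\psi(u)=\sum_{k=1}^m\psi_k(u\bmod q_k)\,.
\]

\begin{proposition}\label{prop:fourier}
For every $\psi$, the function $h_\psi^2$ is of the form \eqref{eq:ridge} with
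$\Phi=m^2$.
\end{proposition}
\textbf{Proof:} The square is a sum of $m^2$ products of two tables. The product
of $\psi_k$ and $\psi_l$ takes the values $\pm1$ and depends only on $u$ modulo
$q=q_kq_l\le K$. By Fourier expansion on $(\Z/q\Z)^r$ it equals
\[
\sum_{c\in\{1,\dots,q\}^r}\operatorname{Re}\bigl(a_c\exp(2\pi\mathrm{i}\,c'u/q)\bigr)
\qquad\text{with }|a_c|\le1\,.
\]
Each term is a function of $c'u$ with $c\in\cC$. Collecting the terms with the
same $c$ gives the assertion.\qed

\medskip
From now on, the entries of the tables are independent fair signs. The following
lemma is the key estimate. It is proved in Appendix~\ref{app:hit}.

\begin{lemma}\label{lem:hit}
Let $L$ be sufficiently large, depending only on $r$. For every $T\subset U$ with
$\#T=t$, the probability that $h_\psi$ has no zero in $T$ is at most $N^{-r}$.
\end{lemma}

We turn this into a bound on factorizations by the hyperplane separation method
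\citep[see][]{Rothvoss17}.

\begin{proposition}\label{prop:rank}
Let $L$ be as in Lemma~\ref{lem:hit}, and let $0\le\gamma(\psi)\le1$. If
\[
h_\psi(u)^2+\gamma(\psi)=\sum_{k=1}^R\alpha_k(\psi)\beta_k(u)
\]
for all $\psi$ and $u\in U$, with nonnegative functions $\alpha_k,\beta_k$, then
$R\ge N^r/(8L^{17})$.
\end{proposition}
\textbf{Proof:} Let $u$ be uniform on $U$ and independent of $\psi$, and let
$Z=Z(\psi,u)$ be the indicator of $h_\psi(u)=0$. We claim that for all
nonnegative functions $\alpha,\beta$
\begin{equation}\label{eq:rect}
\E\bigl[(1-tZ)\,\alpha(\psi)\beta(u)\bigr]\le tN^{-r}\max\alpha\,\max\beta\,.
\end{equation}
Writing $\alpha$ and $\beta$ as integrals of the indicators of their level sets,
we may assume that both are indicator functions. Split the support of $\beta$
into at most $N^r/t$ groups of $t$ points and a remainder of at most $t-1$
points. The sum of $1-tZ$ over a group is nonpositive unless the group contains
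no zero of $h_\psi$, in which case it equals $t$. By Lemma~\ref{lem:hit},
\[
\E\Bigl[\alpha(\psi)\sum_{u\in U}\beta(u)\bigl(1-tZ(\psi,u)\bigr)\Bigr]
\le\frac{N^r}{t}\cdot tN^{-r}+(t-1)=t\,.
\]
Division by $N^r$ gives \eqref{eq:rect}.

Since $Zh_\psi^2=0$ and $\E[h_\psi(u)^2]=m$, we have
$\E[(1-tZ)(h_\psi^2+\gamma)]\ge m-t\ge m/2$. On the other hand, all terms of the
factorization are nonnegative, so that
$\max\alpha_k\max\beta_k\le m^2+1\le2m^2$. Now \eqref{eq:rect} yields
$m/2\le2Rtm^2N^{-r}$, i.e., $R\ge N^r/(4mt)=N^r/(8L^{17})$.\qed

\begin{theorem}\label{thm:general}
For every $d\ge3$ there is a constant $C$ such that the following holds for all
sufficiently large $n$. There are $n$ points in $\R^d$, in general position
together with the origin, for which every linear program with error at most
$1/(2n)$ has size at least
\[
\frac{n^{d-1}}{(\log n)^C}\,.
\]
\end{theorem}
\textbf{Proof:} Since $q_m\le m^2$, the numbers $K$, $\#\cC$ and $\Phi=m^2$ are
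bounded by polynomials in $L$. Hence there is $C_1=C_1(d)$ such that, for
$L\ge2$, the required number of points and the bound on the total weight in
Proposition~\ref{prop:ridge} are both at most $2^LL^{C_1}$. Choose the largest
$L$ with $2^LL^{C_1}\le n$, and take the cloud of that proposition. By
Proposition~\ref{prop:fourier}, for every $\psi$ there are weights $w_\psi$ with
$\|w_\psi\|_1\le n$ and
\[
h_\psi(u)^2=w_\psi'\chi_{p_u}-\nHD(w_\psi)+\min_Uh_\psi^2\,.
\]
Let a linear program of size $S$ with error at most $1/(2n)$ be given. In
Proposition~\ref{prop:factor} we then have $\gamma(w_\psi)\le1$. The term
$\min_Uh_\psi^2$ is one further product of nonnegative functions. So
Proposition~\ref{prop:rank} applies with $R=S+n+1$ and gives
\[
S+n+1\ge\frac{N^{d-1}}{8L^{17}}\,.
\]
The theorem follows because $L\le\log n$, $N\ge n/(2(L+1)^{C_1})$ and $d-1\ge2$.\qed

\medskip
Together with Proposition~\ref{prop:scheme} we obtain the following corollary.

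\begin{corollary}
For the data of Theorem~\ref{thm:general}, every recursive scheme with error at
most $1/(2n)$ has at least $n^{d-1}/(2(\log n)^C)$ steps.
\end{corollary}

The recursive algorithm of \citet{DyckerhoffM16} gives an exact scheme with
$O(n^{d-1}\log n)$ steps for every data cloud. Therefore, both bounds are tight
up to the logarithmic factor. In particular, no hybrid choice of $k$ and no reuse
of subproblems can lower the worst-case exponent.

\section{Data with ties}\label{sec:ties}

We now let $d$ grow and consider data in $\{-1,1\}^d$. The lower bounds apply as
well to every grid that contains this cube, such as $\{-2,\dots,2\}^d$.

A \emph{threshold function} on $\{0,1\}^{d-1}$ is the indicator $f$ of a set
$\{y\mid a'y>\theta\}$. We always choose $a$ and $\theta$ such that
$a'y\ne\theta$ for all $y$. Put $x(y)=(2y-\one,1)$. Every point of the cube is
$x(y)$ or $-x(y)$ for exactly one $y$. If $p$ is orthogonal to no point of the
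cube, the indicator $f_p$ of $\{y\mid p'x(y)>0\}$ is a threshold function, and
every threshold function arises in this way. With $\omega(y)=w(x(y))-w(-x(y))$ we
get
\begin{equation}\label{eq:threshold}
w'\chi_p=\sum_yw(-x(y))+\sum_y\omega(y)f_p(y)\,.
\end{equation}
Thus, computing the depth amounts to minimizing $\sum_y\omega(y)f(y)$ over all
threshold functions. Every integer function $\omega$ is obtained from integer
weights with $\|w\|_1=\sum_y|\omega(y)|$.

\subsection{Embedding of pairwise optimization problems}

In this section $r$, $b$ and $\Phi$ are arbitrary positive integers. Let
$u=(u_1,\dots,u_r)$ and $v=(v_1,\dots,v_r)$ with $u_i,v_j\in\{0,1\}^b$, and
consider
\begin{equation}\label{eq:pair}
F(u,v)=\sum_{i,j=1}^r\phi_{ij}(u_i,v_j)\,,\qquad
\phi_{ij}:\{0,1\}^b\times\{0,1\}^b\to\{0,\dots,\Phi\}\,.
\end{equation}
This function has $2rb$ binary arguments, but dimension $O(r+b)$ suffices to
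represent it. Each word $u_i$ or $v_j$ is stored in a single coefficient of the
threshold function, and all words are read against one common binary scale.

\begin{proposition}\label{prop:pair}
Let $d\ge2r+4b+4$. There are a set $V\subset\{-1,1\}^d$ with $\#V\le16r^24^b$ and
directions $p_{u,v}$ with the following property. From the tables of any $F$ of
the form \eqref{eq:pair} one can compute, in time polynomial in $d$, $2^b$ and
$\Phi$, integer weights $w\ge0$ on $V$ and an integer $A$ such that
\[
w'\chi_{p_{u,v}}=A+F(u,v)\quad\text{for all }u,v\,,\qquad\nHD(w)=A+\min F\,,
\]
and $\|w\|_1=O(b\,r^44^b\Phi)$.
\end{proposition}
\textbf{Proof:} Name $2r+4b+3$ different unit vectors of $\R^{d-1}$ by
\[
s_1,\dots,s_r\,,\quad t_1,\dots,t_r\,,\quad\lambda_0,\dots,\lambda_{2b}\,,\quad
\kappa_0,\dots,\kappa_{2b}\,,\quad e\,.
\]
Call a threshold function $f$ \emph{regular} if it meets the $4b+4$ conditions
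\begin{equation}\label{eq:regular}
f(0)=0\,,\quad f(e)=1\,,\quad f(\kappa_k+\lambda_k)=1\,,\quad
f\Bigl(\kappa_k+\sum_{l<k}\lambda_l+e\Bigr)=0\,,
\end{equation}
where $k=0,\dots,2b$. Let $f$ be regular and given by $a$ and $\theta$. Put
$\theta_1=\theta$, $\theta_0=\theta-a'e$ and $\Delta=\theta_1-\theta_0$. The first
two conditions say that $\theta_0<0<\theta_1$. Subtracting the inequalities
expressed by the other two gives
\begin{equation}\label{eq:scale}
a'\lambda_k>\Delta+\sum_{l<k}a'\lambda_l\qquad(k=0,\dots,2b)\,.
\end{equation}
For $\alpha,\beta\in\{0,1\}^b$ let
$\Lambda(\alpha,\beta)=\sum_{k=1}^b(\alpha_k\lambda_k+\beta_k\lambda_{b+k})$.
Consider two different vectors of this kind, and let $\lambda_k$ be the last unit
vector in which they differ. By \eqref{eq:scale}, their scalar products with $a$
differ by at least
\begin{equation}\label{eq:gap}
a'\lambda_k-\sum_{1\le l<k}a'\lambda_l>\Delta+a'\lambda_0>2\Delta\,.
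\end{equation}

Now form $R=r^2+2r$ disjoint blocks of points of $\{0,1\}^{d-1}$, namely
\[
\{s_i+\Lambda(\alpha,0)\}_\alpha\,,\qquad
\{t_j+\Lambda(0,\beta)\}_\beta\,,\qquad
\{s_i+t_j+\Lambda(\alpha,\beta)\}_{\alpha,\beta}
\]
for $i,j=1,\dots,r$, and let $Y$ be their union. Put
$\phi(y)=\phi_{ij}(\alpha,\beta)$ for $y=s_i+t_j+\Lambda(\alpha,\beta)$, and
$\phi(y)=0$ in the blocks of the first two kinds. With $B=r^2\Phi+1$ define, for
every threshold function $f$,
\[
G(f)=\sum_{y\in Y}\bigl(\phi(y)-B\bigr)\bigl(f(y+e)-f(y)\bigr)
+B\,\#Y\cdot\mathrm{viol}(f)\,,
\]
where $\mathrm{viol}(f)$ is the number of conditions in \eqref{eq:regular} that
$f$ violates. If $f$ is not regular, then $G(f)\ge0>-RB+\max F$.

Let $f$ be regular. Then $f(y+e)-f(y)$ equals one if $\theta_0<a'y<\theta_1$, in
which case we call $y$ \emph{selected}, and zero otherwise. By \eqref{eq:gap},
every block contains at most one selected point. If some block contains none,
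then $G(f)\ge-(R-1)B>-RB+\max F$. Otherwise the selected points
$y_1=s_i+\Lambda(u_i,0)$ and $y_2=t_j+\Lambda(0,v_j)$ define $u$ and $v$. For the
selected point $y_3=s_i+t_j+\Lambda(\alpha,\beta)$ we have
\[
a'\bigl(\Lambda(\alpha,\beta)-\Lambda(u_i,v_j)\bigr)=a'(y_3-y_1-y_2)
\in(\theta_0-2\theta_1,\,\theta_1-2\theta_0)\subset(-2\Delta,2\Delta)\,.
\]
Hence $(\alpha,\beta)=(u_i,v_j)$ by \eqref{eq:gap}, and $G(f)=-RB+F(u,v)$.

Every pair $(u,v)$ occurs in this way. Indeed, take $\theta=1/4$, $a'e=1/2$,
$a'\lambda_k=2^k$, $a'\kappa_k=1/2-2^k$,
\[
a's_i=-a'\Lambda(u_i,0)\,,\qquad a't_j=-a'\Lambda(0,v_j)\,,
\]
and let all other coordinates of $a$ be zero. This threshold function is regular
and selects the points of $Y$ with $a'y=0$. It does not depend on $F$. Let
$p_{u,v}$ be a direction that induces it.

We have shown that $\min G=-RB+\min F$. Up to a known constant, $G(f)$ equals
$\sum_y\omega(y)f(y)$ with integers $\omega(y)$, and
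$\sum_y|\omega(y)|\le(4b+6)B\,\#Y$. The function $\omega$ vanishes outside a fixed
set of $2\#Y+4b+4$ points $y$. Let $V$ consist of the corresponding points
$\pm x(y)$. Since $\#Y\le2r^24^b$, the proposition follows from
\eqref{eq:threshold}.\qed

\subsection{Linear programs}

We use the following result of \citet{KaibelW15}. If the matrix with entries
$(\xi'u-1)^2$, where $\xi,u\in\{0,1\}^m$, is a sum of $R$ nonnegative matrices of
rank one, then $R\ge(3/2)^m$.

\begin{theorem}\label{thm:cubeLP}
Let $d$ be sufficiently large and $d^3\le n\le2^d$. There are $n$ different
points in $\{-1,1\}^d$ for which every exact linear program has size at least
$n^{d/60}$. In particular, the whole cube requires size at least $2^{d^2/60}$.
\end{theorem}
\textbf{Proof:} Let $r=\lfloor d/4\rfloor-2$ and $b=\lfloor(\log n)/8\rfloor$.
Then $2r+4b+4\le d$ and $\#V\le d^2n^{1/4}\le n$. Take any $n$ points of the cube
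that include $V$. For $\xi=(\xi_1,\dots,\xi_r)\ne0$ with $\xi_i\in\{0,1\}^b$
define
\[
\phi_{ij}(\alpha,\beta)=
\begin{cases}
(\xi_i'\alpha)(\xi_j'\beta)&\text{if }i\ne j\,,\\
(\xi_i'\alpha-1)^2&\text{if }i=j\text{ and }\alpha=\beta\,,\\
r&\text{if }i=j\text{ and }\alpha\ne\beta\,.
\end{cases}
\]
Then $F(u,u)=(\xi'u-1)^2+r-1$, and $F(u,v)\ge r$ for $u\ne v$. So $\min F=r-1$,
and the weights $w_\xi$ of Proposition~\ref{prop:pair} satisfy
\[
w_\xi'\chi_{p_{u,u}}-\nHD(w_\xi)=(\xi'u-1)^2\,.
\]
Apply Proposition~\ref{prop:factor} with $\epsilon=0$, and use one more term for
the row $\xi=0$. An exact linear program of size $S$ thus satisfies
$S+n+1\ge(3/2)^{rb}$. As $d\to\infty$, we have $rb=(1-o(1))\,d(\log n)/32$,
uniformly in $n$. Since $\log(3/2)/32>1/55$, the theorem follows.\qed

\medskip
The recursive algorithm and Proposition~\ref{prop:scheme} give an exact linear
program of size $n^{O(d)}$ for all data. So, in this range of $n$, the
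restriction to binary data saves at most a constant factor in the worst-case
exponent.

\subsection{Arbitrary algorithms}

We now consider arbitrary deterministic algorithms whose input is a list of $n$
observations in $\{-1,1\}^d$, with repetitions allowed. Two assumptions are used.
The first is $\mathrm{FPT}\ne\mathrm{W}[1]$. It means that there is no computable
function $g$ such that cliques of size $r$ in graphs with $\nu$ vertices can be
detected in time $g(r)\nu^{O(1)}$ \citep{DowneyF95}. The second is the
\emph{Satisfiability Hypothesis} of \citet{StearnsH90}. It states that there is no
$\delta>0$ such that the satisfiability of CNF formulas of length $\ell$ can be
decided in time $O(2^{\ell^{1-\delta}})$. For its present status see
\citet{MIT26}.

\begin{theorem}\label{thm:cube}
Consider the exact computation of the halfspace depth of the origin w.r.t.\ $n$
observations in $\{-1,1\}^d$.
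\begin{enumerate}
\item[(a)] If it is possible in time $2^{O(d)}n^{O(1)}$, then
$\mathrm{FPT}=\mathrm{W}[1]$.
\item[(b)] If it is possible in time $2^{O(d^{2-\delta})}n^{O(1)}$ for some
$\delta>0$, then the Satisfiability Hypothesis fails.
\end{enumerate}
\end{theorem}
\textbf{Proof:} (a) Label the vertices of a graph by different words of length
$b=\lceil\log\nu\rceil$. Let $\phi_{ii}(\alpha,\beta)=0$ if $\alpha=\beta$ labels
a vertex. For $i\ne j$ let $\phi_{ij}(\alpha,\beta)=0$ if $\alpha$ and $\beta$
label adjacent vertices. Set all other values to one. Then $\min F=0$ if and only
if the graph has a clique of size $r$. Proposition~\ref{prop:pair} yields data
with $d=2r+4b+4$ and $n=(r\nu)^{O(1)}$. Hence cliques can be detected in time
$2^{O(r)}\nu^{O(1)}$.

(b) We may assume $\delta\le1$. Transform the formula into an equisatisfiable one
with $O(\ell)$ clauses of at most three literals. Divide these into $r$ groups of
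at most $r$ clauses, where $r=O(\sqrt\ell)$. Let $b=3r$, so that a word in
$\{0,1\}^b$ specifies truth values for the variables of one group. Let
$\phi_{ij}(\alpha,\beta)=0$ if $\alpha$ satisfies group $i$, $\beta$ satisfies
group $j$, and the two agree on their common variables. Set all other values to
one. A satisfying assignment gives $\min F=0$. Conversely, if $F(u,v)=0$, then
$v_j$ and $u_j$ specify the same values, and $u_i$ agrees with $v_j$ for all
$i,j$. So the $u_i$ combine to a satisfying assignment.
Proposition~\ref{prop:pair} yields data with $d=14r+4$ and $n=2^{O(r)}$. Hence
satisfiability can be decided in time $2^{O(\ell^{1-\delta/2})}$.\qed

\medskip
Under the Satisfiability Hypothesis, the exponent two in the upper bound
$2^{O(d^2)}n^{O(1)}$ is therefore best possible.

\subsection{The nearest threshold function}

The approximation of a Boolean function by a single threshold gate is a classical
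problem of threshold logic \citep[see, e.g.,][]{Winder69}. Suppose that the
complete truth table of a function of $k$ variables is given. Whether it is a
threshold function can be decided by linear programming, in time polynomial in
the length $2^k$ of the table. Its \emph{threshold distance} is the least number
of entries that must be changed to make it one. By \eqref{eq:threshold} this is a
depth computation, which takes time $2^{O(k^2)}$. Here, however, every argument
occurs exactly once, whereas Proposition~\ref{prop:pair} uses large and zero
weights. The next lemma, proved in Appendix~\ref{app:table}, removes the weights.

\begin{lemma}\label{lem:table}
Given $n$ observations in $\{-1,1\}^d$, one can construct in time
$2^{O(d)}n^{O(1)}$ the truth table of a function of $O(d+\log n)$ variables from
whose threshold distance the depth of the origin can be computed within the same
time.
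\end{lemma}

\begin{theorem}\label{thm:table}
The threshold distance of a truth table of length $2^k$ cannot be computed in
deterministic polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. For no
$\delta>0$ can it be computed in deterministic time $2^{O(k^{2-\delta})}$, unless
the Satisfiability Hypothesis fails.
\end{theorem}
\textbf{Proof:} Apply Lemma~\ref{lem:table} to the data in the proof of
Theorem~\ref{thm:cube}. In case (a) we get $k=O(r+\log\nu)$, and in case (b) we
get $k=O(\sqrt\ell)$. The resulting running times are the same as
there.\qed

\section{Conclusions}\label{sec:conclusions}

For every fixed $d\ge3$, the worst-case cost of the halfspace depth is $n^{d-1}$,
up to logarithmic factors, both for recursive schemes and for linear programs.
Within these classes the fastest algorithms of \citet{DyckerhoffM16} are
essentially optimal. The cost lies in the minimization itself, since all
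information on the positions of the points was given for free. For binary data
the cost in these classes is $2^{\Theta(d^2)}$. Under the Satisfiability
Hypothesis, no deterministic algorithm can replace $d^2$ by a smaller power of
$d$ while keeping a polynomial dependence on $n$.

Theorems~\ref{thm:general} and~\ref{thm:cubeLP} do not cover algorithms that
branch on the weights, such as branch and bound. They also do not cover a linear
program that is designed for one weight vector only. All of our bounds concern
the worst case and say nothing about typical random samples. Whether some
algorithm computes the depth in time $O(n^{d-1-\delta})$, for fixed $d\ge3$ and
$\delta>0$, remains open. So does the best constant in Theorem~\ref{thm:cubeLP}.

\appendix

\section{Proof of Lemma~\ref{lem:hit}}\label{app:hit}

Two different points of $U$ differ in some coordinate by a nonzero integer of
absolute value less than $2^L$. So they are congruent modulo at most $L$ primes.
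For $u\in T$ call an index $k$ \emph{shared} if $u$ is congruent modulo $q_k$ to
another point of $T$, and \emph{private} otherwise. At most $tL=L^8$ indices are
shared. Hence the number $m_u$ of private indices satisfies
$L^{10}\le m_u\le2L^{10}$.

Write $h_\psi(u)=\sigma_u+\tau_u$, where $\sigma_u$ is the sum over the shared
indices and $\tau_u$ the sum over the private ones. A table entry that occurs in
$\tau_u$ is used by no other point of $T$. Therefore, the variables $\tau_u$,
$u\in T$, are independent of each other and of the vector $(\sigma_u)_{u\in T}$.

Each $\sigma_u$ is a sum of at most $L^8$ independent fair signs. By Hoeffding's
inequality,
\[
\mathbb{P}\bigl(|\sigma_u|>L^5\text{ for some }u\in T\bigr)\le2t\exp(-L^2/2)\,.
\]
Now condition on values of the $\sigma_u$ with $|\sigma_u|\le L^5\le\sqrt{m_u}$.
Since $m$ is even, $\sigma_u$ and $m_u$ have the same parity. By Stirling's
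formula there is an absolute constant $c_0>0$ such that the conditional
probability of $\tau_u=-\sigma_u$ is
\[
2^{-m_u}\binom{m_u}{(m_u-\sigma_u)/2}\ge c_0L^{-5}\,.
\]
These $t=L^7$ events are conditionally independent. So the conditional
probability that none of them occurs is at most $\exp(-c_0L^2)$. Altogether,
$h_\psi$ has no zero in $T$ with probability at most
\[
2L^7\exp(-L^2/2)+\exp(-c_0L^2)\,,
\]
which is less than $2^{-rL}=N^{-r}$ for large $L$.\qed

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

By \eqref{eq:threshold} it suffices to determine the integer
\[
\mu=\min_f\sum_y\omega(y)f(y)\,,
\]
where $f$ runs over the threshold functions on $\{0,1\}^{d-1}$ and
$|\omega(y)|\le n$. We replace each $y$ by many copies. Their labels are chosen
so that a threshold function can exploit almost nothing but the average label.

\emph{The table.} Let $s=\lceil\log n\rceil+1$, $l=4(d+2s+1)$ and $M=2^l$.
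Identify $\{0,1\}^l$ with the field $\mathbb{F}_M$ by means of a basis over
$\mathbb{F}_2$, and let $\rho:\mathbb{F}_M\to\mathbb{F}_2^s$ give the first $s$
coordinates. For each $y$ choose $g_y:\mathbb{F}_2^s\to\{-1,1\}$ that takes the
value $1$ exactly $2^{s-1}+\omega(y)$ times. Its mean is $2^{1-s}\omega(y)$.
Define
\[
g(y,\alpha,\beta)=g_y\bigl(\rho(\alpha\beta)\bigr)\,,\qquad
\alpha,\beta\in\mathbb{F}_M\,.
\]
The required function is $(1-g)/2$. It has $d-1+2l=O(d+\log n)$ variables, and
its table can be written down in time $2^{O(d)}n^{O(1)}$. A function $f$ with
values in $\{0,1\}$ differs from it in $\#\{g=-1\}+\sum gf$ entries. So the
threshold distance yields the minimum of $\sum gf$ over all threshold functions
$f$ of $(y,\alpha,\beta)$.

\emph{A discrepancy bound.} Fix such an $f$ and a point $y$. We claim that every
Hadamard matrix $H$ of order $M$ satisfies
\begin{equation}\label{eq:hadamard}
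\Bigl|\sum_{\alpha,\beta}H_{\alpha\beta}\,f(y,\alpha,\beta)\Bigr|\le3M^{7/4}\,.
\end{equation}
After reordering rows and columns, the matrix $f(y,\cdot,\cdot)$ is nondecreasing
along both. Cut it into $M^{1/4}\times M^{1/4}$ square blocks, each with
$M^{3/2}$ entries. If the block in position $(i,j)$ contains a one, then the
blocks $(i+1,j+1),(i+2,j+2),\dots$ contain only ones. So at most $2M^{1/4}$ blocks
are not constant, and they contribute at most $2M^{7/4}$ in absolute value. In
each row of blocks, the blocks consisting of ones form a rectangle. Since $H$ has
operator norm $M^{1/2}$, its sum over a rectangle is at most $M^{3/2}$ in absolute
value \citep[Lindsey's lemma; see][]{ChorG88}. This proves \eqref{eq:hadamard}.

\emph{Recovering $\mu$.} Expand $g_y$ in the characters of $\mathbb{F}_2^s$. The
constant term is $2^{1-s}\omega(y)$, and all other coefficients have absolute
value at most one. For a nontrivial character $\zeta$, the function
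$\zeta\circ\rho$ is a nontrivial additive character of $\mathbb{F}_M$. Therefore,
$(\zeta(\rho(\alpha\beta)))_{\alpha,\beta}$ is a Hadamard matrix. Summing
\eqref{eq:hadamard} over all nontrivial $\zeta$ and all $y$, we obtain
\[
\Bigl|\frac{2^{s-1}}{M^2}\sum gf
-\frac1{M^2}\sum_{\alpha,\beta}\sum_y\omega(y)f(y,\alpha,\beta)\Bigr|
\le2^{s-1}\cdot2^{d-1}\cdot2^s\cdot3M^{-1/4}=\frac38\,.
\]
For fixed $\alpha$ and $\beta$, the function $f(\cdot,\alpha,\beta)$ is a
threshold function of $y$. So the second term within the bars is at least $\mu$.
It equals $\mu$ if $f$ is a minimizer in $y$ that does not depend on $\alpha$ and
$\beta$. Hence $\mu$ is the integer nearest to $2^{s-1}M^{-2}\min_f\sum gf$.\qed

\end{document}
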